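# Online Tracking without a Dictionary: Time Delays versus Approximate Koopman Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control replaces the lifting functions of a Koopman model by a window of past measurements. We determine the cost of this replacement when the embedding is only approximate. For every $n$-dimensional lifted model with a nonexpansive state matrix, some linear time-delay predictor has error at most a universal constant times the nuclear norm of the model's normalized residual. No observability or spectral-gap condition is needed. For measure-preserving systems this covers every dictionary. At residual $\epsilon$, the worst-case number of delays needed there has order $n\min\{n,\log(1/\epsilon)\}$ as $n$ and $1/\epsilon$ grow, although $n$ delays suffice for exact embeddings. We then study tracking over $T$ steps in unknown nonlinear systems with a bounded free response and a stable linear input response. Using $O(\log T)$ target predictions and offline samples, one controller attains dynamic regret $O(n\epsilon^2T+n\log^2T)$ whenever a normalized nonexpansive embedding of dimension $n$ and one-step error $\epsilon$ exists. It knows neither the embedding nor $n$. For $n\epsilon^2\le1$ and $n\le T$, this bound is optimal up to the factor $\log^2T$ in its second term. A controller given the embedding and the input response attains $O(\epsilon^2T+1)$.

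## 1. Introduction

We consider a controller that must follow a moving target with an unknown nonlinear plant, and that sees the target only a few steps ahead. Koopman methods treat such plants by choosing a *dictionary* of $n$ functions of the state in which the dynamics look linear (Williams et al., 2015). Finding a good dictionary is their main difficulty. The fundamental lemma of Shang et al. (2024) avoids it: if an exact embedding exists, the last $n$ measurements can replace the lifted state. Pai et al. (2026) used this lemma to prove dynamic regret that decays exponentially in the prediction horizon.

Exact embeddings are rare (Shang et al., 2026), and Pai et al. leave approximate ones open. The exact argument gives little guidance. It rests on the Cayley–Hamilton theorem, and the characteristic polynomial can amplify errors by $2^n$. A well-chosen dictionary might therefore be far more accurate than any window of measurements. This leads to our question: *if a good dictionary exists, how much is lost by never looking for it?*

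**Our contributions.** We answer this question for prediction and for tracking.

1. *Delays compete with every nonexpansive lifted model* (Theorem 3.1). Their prediction error is at most a universal constant times the nuclear norm of the normalized residual. This gives a robust linear input-output relation for nonlinear systems with approximate embeddings (Corollary 3.1).
2. *The past window has a sharp size* (Theorem 3.2). In measure-preserving systems, $m\ge n$ delays of an observable amplify a small residual $\epsilon$ by $\exp(\Theta(n\ell/m))$ in the worst case, up to constant factors. Here $\ell=\min\{n,\log(1/\epsilon)\}$. At the usual choice $m=n$, the amplification can be exponential in $\ell$.
3. *Not knowing the dictionary costs a factor $n$ in the regret guarantee* (Theorems 5.1 and 5.2). For systems with a bounded free response and a stable linear input response, the guarantee changes from $\epsilon^2T$ to $n\epsilon^2T$, plus a learning cost that is nearly linear in $n$. The lower bound holds for all controllers. The upper bound also allows a bounded departure from input linearity, with optimal dependence on its size.

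**Related works.** Two lines of research are closest.

(i) **Koopman models and data-driven control.** Taghieh and Park (2026) prove practical stability under approximate embeddings by treating the residual as output noise. They allow any state matrix, but their noise level grows with the horizon, their guarantee depends on the conditioning of the data, and they do not bound regret. Koltai and Kunde (2024) analyze delay predictors as the number of delays tends to infinity. Hauser and Hölz (2025) bound dictionary dimension from below using entropy. Haseli and Cortés (2023) and Conradie et al. (2026) bound the error of a dictionary's own predictor. We instead use the residual of a dictionary to bound a predictor that never sees it.

(ii) **Online prediction and control.** Exponential gains from lookahead in linear systems were shown by Yu et al. (2020). Autoregressive methods for marginally stable systems were studied by Ghai et al. (2020), Marsden and Hazan (2026), and Pai and Zheng (2026). Dogariu et al. (2025) predict nonlinear systems without constructing a lifting, with bounds that involve the condition number of a linear observer. Our bounds contain no such quantity. The scale $n^2$ also appears in one-sided filters for exact recurrences observed in white noise (Harchaoui et al., 2015).

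Several of our tools are classical. The determinant argument in Lemma 3.1 adapts one from trace-class perturbation theory (de Branges, 1962). Nuclear norms are known to obstruct almost-invariant subspaces in the presence of absolutely continuous spectrum (Voiculescu, 1979). Example 3.1 uses the construction of Berg (1975).

Section 2 sets up the problem, and Section 3 compares dictionaries with delays. Section 4 gives the controller, Section 5 bounds its regret, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The set $\mathcal P_m$ consists of the real polynomials $p(\zeta)=\sum_jp_j\zeta^j$ of degree at most $m$ with $p_0=1$. The maximum of $|p|$ on the unit circle is $\|p\|_\infty$, and $\|p\|_2\le\|p\|_\infty$ is the Euclidean norm of the coefficients. We put $[n]=\{1,\dots,n\}$.

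## 2. Problem Setup

The state $z_t\in\mathbb R^{n_z}$ follows unknown dynamics $z_{t+1}=f(z_t,u_t)$, with input $u_t\in\mathbb R^{n_u}$. At each time $t\in[T]$, where $T\ge3$, the controller sees $z_t$ and the targets $r_t,\dots,r_{t+W-1}$ and then chooses $u_t$. The targets may be adversarial and satisfy $\|r_t\|\le1$.

**Dynamic regret.** For $Q\succeq0$ and $R\succ0$, let
$$
J_T(\mathbf u)=\sum_{t=1}^T\|z_t-r_t\|_Q^2+\|u_t\|_R^2,\qquad
\mathrm{Reg}_T=J_T(\mathbf u)-\inf_{\mathbf u'}J_T(\mathbf u').
$$
The comparator knows $f$ and all the targets, and it runs on the true nonlinear system.

**Definition 2.1 (Approximate embedding).** An $(n,\epsilon)$-embedding is a map $\psi:\mathbb R^{n_z}\to\mathbb R^n$ with matrices $A,B,C$ such that $\|A\|\le1$, $\|C\|\le1$, $\|\psi(z_1)\|\le\sqrt n$, and
$$
z=C\psi(z),\qquad\|\psi(f(z,u))-A\psi(z)-Bu\|\le\epsilon
$$
for every input $u$ and every state $z$ reachable from $z_1$.

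The matrix $A$ may be nonnormal and may have clustered eigenvalues on the unit circle. Only the tracking results need the following assumption. The *free response* is defined by $d_1=z_1$ and $d_{t+1}=f(d_t,0)$.

**Assumption 2.1.** We have $\|d_t\|\le1$ for all $t$. There are known constants $\kappa>0$ and $\rho\in(0,1)$, unknown matrices $G_k$ with $\|G_k\|\le\kappa\rho^k$, and $\eta\in[0,1]$ such that, for all input sequences and all $t$,
$$
\Big\|z_t-d_t-\sum_{k=1}^{t-1}G_ku_{t-k}\Big\|\le\eta .
$$

**Example 2.1.** Let $z=(\theta,\xi)$, with $\theta^+=h(\theta)$ and $\xi^+=A_0\xi+B_0u+g(\theta)$, where $A_0$ is Schur stable. For any $h$ and $g$ that keep the free response in the unit ball, Assumption 2.1 holds with $\eta=0$. The map $h$ may be quasi-periodic or chaotic. Confining the nonlinearity to an autonomous subsystem in this way is the structure that Koopman linear embeddings require, even in infinite dimension (Shang et al., 2026). Adding to the $\xi$-equation any term of size at most $\eta_0$ gives $\eta=O(\eta_0)$. ∎

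**Koopman defect.** We measure the best $n$-dimensional description of the free response by
$$
\mathcal D_n=\inf\ \|C\|_F\,\big\|[\,x_1,\ x_2-Ax_1,\ \dots,\ x_T-Ax_{T-1}\,]\big\|_* .
$$
The infimum is over all $\|A\|\le1$, all $C$, and all $x_t\in\mathbb R^n$ with $d_t=Cx_t$. If an $(n,\epsilon)$-embedding exists, take $x_t=\psi(d_t)$. Since $\|M\|_*\le\sqrt n\|M\|_F$ for a matrix with $n$ rows,
$$
\mathcal D_n^2\le2n_z\,n\,(1+\epsilon^2T).\tag{1}
$$

## 3. From Dictionaries to Delays

We first turn any nonexpansive lifted model into a delay predictor. We then determine how many delays this takes.

### 3.1 A delay filter for every lifted model

Let $S$ be an operator with $\|S\|\le1$ on a real Hilbert space $\mathcal H$. We regard $X\in\mathcal H^n$ as a matrix with $n$ rows in $\mathcal H$, and give it the norms of the map $h\mapsto(\langle X_i,h\rangle)_i$. Matrices act on $X$ from the left and $S$ acts on each row, so the two actions commute.

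The main case is $\mathcal H=\mathbb R^T$ with $S$ the unit delay. Then $X=[x_1,\dots,x_T]$, and $X-ASX$ is the residual matrix in the definition of $\mathcal D_n$. With $z_t=Cx_t$, the columns of $p(S)CX$ are the errors of the predictor $\hat z_t=-\sum_{j\ge1}p_jz_{t-j}$.

**Theorem 3.1 (Delay filter).** *Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le1$. Let $C$ be any real matrix with $n$ columns, let $X\in\mathcal H^n$, and put $E=X-ASX$.*

*(i) For every $m\ge n$, there is $p\in\mathcal P_m$ with $\|p\|_\infty\le e^{1+4n^2/m}$ and*
$$
\|p(S)CX\|_F\le2e^{1+4n^2/m}\,\|C\|_F\|E\|_* .
$$

*(ii) For every $m\ge1$ and $\tau\ge1$, there is $p\in\mathcal P_m$ with $\|p\|_\infty\le5e^{\tau n/m}$ and*
$$
\|p(S)CX\|_F\le4e^{\tau n/m}\big(2\|C\|_F\|E\|_*+e^{-\tau}\|CX\|_F\big).
$$

The characteristic polynomial $\Delta(\zeta)=\det(I-\zeta A)$ annihilates the model but may be very large. The next lemma finds a denominator that controls both $\Delta$ and the gain from the residual.

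**Lemma 3.1.** *Let $\|A\|\le1$, and let $C$ and $D\in\mathbb R^{n\times n}$ be nonzero. There is a real polynomial $N(\zeta)=\prod_{j=1}^n(1-\alpha_j\zeta)$, with all $|\alpha_j|\le1$, such that on the unit circle*
$$
|\Delta(\zeta)|\le e|N(\zeta)|,\qquad
\|C\operatorname{adj}(I-\zeta A)D\|\le2e\|C\|_F\|D\|_F\,|N(\zeta)|.
$$

*Proof.* Put $L=2^{-1/2}\big[\,C^\top/\|C\|_F,\ D/\|D\|_F\,\big]$. Then $\|L\|_F=1$, so $\det(I+LL^\top)\le e$. Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of the contraction $(I+LL^\top)^{-1}A$. This choice gives
$$
\det(I+LL^\top-\zeta A)=\det(I+LL^\top)\,N(\zeta).
$$
Fix $|\zeta|=1$ with $\Delta(\zeta)\ne0$, and let $M=L^\top(I-\zeta A)^{-1}L$. The left side above equals $\Delta(\zeta)\det(I+M)$.

Since $\|A\|\le1$, the matrix $I-\zeta A$ has positive semidefinite Hermitian part. So does its inverse, and hence $M+M^*\succeq0$. Therefore
$$
|\det(I+M)|^2=\det(I+M+M^*+M^*M)\ge\det(I+M^*M)\ge1+\|M\|_F^2 .
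$$
Thus $|\Delta|\,(1+\|M\|_F^2)^{1/2}\le e|N|$. One block of $M$ is $C(I-\zeta A)^{-1}D/(2\|C\|_F\|D\|_F)$, which proves both bounds. They extend to the zeros of $\Delta$ by continuity. ∎

The rational filter $\Delta/N$ has the required accuracy, but its poles may be arbitrarily close to the circle. Appendix A.1 gives two ways to replace it by a short polynomial. The first also handles inputs.

**Corollary 3.1 (Robust input-output relation).** *Suppose an $(n,\epsilon)$-embedding exists, and let $m=n^2$. There are $p\in\mathcal P_m$ with $\|p\|_\infty\le e^3$ and matrices $B_1,\dots,B_m$ such that every trajectory from $z_1$ satisfies*
$$
\sum_{t=m+1}^T\Big\|\sum_{j=0}^mp_jz_{t-j}-\sum_{j=1}^mB_ju_{t-j}\Big\|^2\le4e^6n_z\,n\epsilon^2T .
$$

This corollary needs neither Assumption 2.1 nor controllability or observability.

### 3.2 The optimal number of delays

Let $\mathcal K\varphi=\varphi\circ h$ be the Koopman operator, on real $L^2$, of a map $h$ that preserves a probability measure. For a finite-dimensional dictionary space $\mathcal V$ with orthogonal projection $P$, and an observable $\varphi$, define
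$$
\nu(\mathcal V)=\|(I-P)\mathcal KP\|_*,\qquad
\sigma_m(\varphi)=\operatorname{dist}\big(\mathcal K^m\varphi,\ \operatorname{span}\{\varphi,\dots,\mathcal K^{m-1}\varphi\}\big).
$$
Thus $\nu$ measures the failure of invariance, and $\sigma_m$ is the error of the best linear predictor with $m$ delays. Let $\Phi(n,m,\epsilon)$ be the supremum of $\sigma_m(\varphi)$ over all such systems, all $\mathcal V$ with $\dim\mathcal V\le n$ and $\nu(\mathcal V)\le\epsilon$, and all unit vectors $\varphi\in\mathcal V$.

**Theorem 3.2 (Sharp past window).** *Every unit vector $\varphi\in\mathcal V$ satisfies $\inf_m\sigma_m(\varphi)\le2e\,\nu(\mathcal V)$. Moreover, there is a universal $c_0>0$ such that, for $m\ge n\ge10$, $0<\epsilon\le e^{-10}$ and $\ell=\min\{n,\log(1/\epsilon)\}$,*
$$
c_0\,\epsilon\,e^{c_0n\ell/m}\le\Phi(n,m,\epsilon)\le12\,\epsilon\,e^{4n\ell/m}.
$$

The first statement also limits dictionary learning. If $\sigma=\inf_m\sigma_m(\varphi)>0$, every $n$-dimensional dictionary containing $\varphi$ has $\nu\ge\sigma/(2e)$. Its invariance proximity $\|(I-P)\mathcal KP\|$ is then at least $\sigma/(2en)$. The next example shows that these orders are sharp.

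**Example 3.1.** For the doubling map, the functions $\xi_j=\mathcal K^j(\sqrt2\cos2\pi x)$ are orthonormal. Put
$$
v_j=\cos\tfrac{\pi j}{2n}\,\xi_{n+j}+\sin\tfrac{\pi j}{2n}\,\xi_j,\qquad0\le j\le n,
$$
so that $v_0=v_n=\xi_n$. The vectors $v_0,\dots,v_{n-1}$ are orthonormal. The differences $\mathcal Kv_j-v_{j+1}$ are mutually orthogonal and have norm at most $\pi/(2n)$. The span of the $v_j$ therefore has invariance proximity at most $\pi/(2n)$, while $\sigma_m(\xi_n)=1$ for all $m$. Replacing the nuclear norm by the Frobenius norm or the operator norm must cost a factor of order $\sqrt n$ or $n$, respectively. ∎

## 4. Predictive Tracking without a Dictionary

The controller subtracts the estimated effect of its inputs from the measurements and forecasts the remainder by regression on delays. It then applies the optimal noncausal gain to these forecasts.

### 4.1 The controller

Take estimates $\hat G_k$ with $\|\hat G_k\|\le\kappa\rho^k$, and write $\delta=\sum_k\|\hat G_k-G_k\|$. Let $\hat{\mathbf G}$ be the $T\times T$ block matrix with blocks $\hat G_{t-s}$ for $t>s$ and zeros elsewhere. With $Q$ and $R$ acting blockwise, define
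$$
\hat{\mathbf K}=(R+\hat{\mathbf G}^\top Q\hat{\mathbf G})^{-1}\hat{\mathbf G}^\top Q .
$$

We use a standard forecaster $\mathsf F$ for scalar streams in $[-1,1]$. For each $m=1,2,4,\dots,2^{\lceil\log_2T\rceil}$, it runs Vovk–Azoury–Warmuth regression on the previous $m$ entries, padded with zeros. It clips these predictions to $[-1,1]$ and averages them by exponential weights with rate $1/8$.

> **Algorithm 1: Predictive tracking with delays.** For $t\in[T]$:
>
> 1. Observe $z_t$. Let $y_t$ be $z_t-\sum_{k<t}\hat G_ku_{t-k}$, clipped coordinatewise to $[-1,1]$.
> 2. For each $k\in[W-1]$, compute $\hat y_{t+k|t}$ by running $\mathsf F$ on each coordinate of the stream $\dots,y_{t-2k},y_{t-k},y_t$. For $s\le t$, put $\hat y_{s|t}=y_s$.
> 3. Apply $u_t=\sum_{s=1}^{\min\{T,\,t+W-1\}}\hat K_{ts}\,(r_s-\hat y_{s|t})$.

The algorithm runs in polynomial time and uses neither $n$, $\epsilon$ nor $\eta$.

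### 4.2 Offline data

Offline data are needed only for the input response, so no lifted excitation condition arises. From here on, $c$ denotes a constant that depends only on $(\kappa,\rho,Q,R,n_z,n_u)$ and may change between occurrences.

**Lemma 4.1.** *Suppose Assumption 2.1 also holds at the initial state of the offline experiments, with the same $G_k$ and $\eta$. Let $H=\lceil\log T/\log(1/\rho)\rceil$.*

*(i) From $n_u+1$ experiments of $H$ steps with a common initial state, one obtains $\delta^2\le c(\eta+T^{-2})$.*

*(ii) From a single experiment of $T+H$ steps with independent random signs as inputs, one obtains $\mathbb E\delta^2\le c(\eta+T^{-1}\log^2T)$.*

## 5. Performance Guarantees for Predictive Tracking

### 5.1 Dynamic regret bounds

**Theorem 5.1 (Dynamic regret).** *Under Assumption 2.1, there is $\lambda\in(0,1)$, depending only on $(\kappa,\rho,Q,R)$, such that for every $W\ge1$ and every target sequence, Algorithm 1 satisfies*
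$$
\mathrm{Reg}_T\le c\,(\lambda^{2W}+\eta+\delta^2)\,T+c\inf_{n\ge1}\big(\mathcal D_n^2+n\log^2T\big).
$$
*In particular, suppose $\lambda^{2W}\le1/T$ and $\hat G$ is obtained as in Lemma 4.1(i). Then, simultaneously for all $(n,\epsilon)$-embeddings of the system,*
$$
\mathrm{Reg}_T\le c\,\big(n\epsilon^2T+\eta T+n\log^2T\big).\tag{2}
$$
*With Lemma 4.1(ii), the same bound holds in expectation.*

The rate $\lambda$ does not involve the Koopman eigenvalues of the free response, and the nonlinearity need not die out. For example, let $d_t=g(t\omega)$ with $g$ real analytic on an $s$-dimensional torus. Keep the Fourier modes of order $O(\log T)$ as rotation blocks, and store the remainder in $n_z$ coordinates on which $A=0$. This gives $\mathcal D_n=O(1)$ with $n=O(\log^sT)$. The last term in Theorem 5.1 is then $O(\log^{s+2}T)$ for every frequency vector $\omega$, even when no finite embedding exists.

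Each term of (2) is necessary, apart from the factor $\log^2T$.

**Theorem 5.2 (Lower bounds).** *Consider any randomized controller that is given $(G_k)$ and the entire target sequence, but otherwise learns $f$ only online. There is a universal $c_0>0$ such that the following hold, with $\kappa=2$, $\rho=1/2$ and $R=1$.*

*(i) Let $n\ge3$, $\epsilon\ge0$ and $Q=\operatorname{diag}(0,1)$. Some smooth system with $n_z=2$ and $n_u=1$ has an $(n,\epsilon)$-embedding, satisfies Assumption 2.1 with $\eta=0$, and forces*
$$
\mathbb E\,\mathrm{Reg}_T\ge c_0\big(\min\{1,n\epsilon^2\}\,T+\min\{n,T\}\big).
$$

*(ii) Let $0<\eta\le1/4$ and $Q=1$. Some smooth scalar system has zero free response, satisfies Assumption 2.1 with this $\eta$, and forces $\mathbb E\,\mathrm{Reg}_T\ge c_0\,\eta T$.*

### 5.2 Dynamic regret analysis

The proof reduces regret to the forecast errors
$$
\mathcal E_k=\Big(\sum_{t=1}^{T-k}\|y_{t+k}-\hat y_{t+k|t}\|^2\Big)^{1/2}.
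$$

**Lemma 5.1.** *Run Algorithm 1 with any forecasts in $[-1,1]^{n_z}$. Then $\|u_t\|\le c$, $\|y_t-d_t\|\le c(\eta+\delta)$, and*
$$
\mathrm{Reg}_T\le c\,(\lambda^{2W}+\eta+\delta^2)\,T+c\Big(\sum_{k=1}^{W-1}\lambda^k\mathcal E_k\Big)^2 .
$$

**Lemma 5.2.** *For the forecasts of Algorithm 1 and all $k,n\ge1$,*
$$
\mathcal E_k\le c\,k\big(\mathcal D_n+\sqrt n\log T+(\eta+\delta)\sqrt T\big).
$$

Lemma 5.2 applies Theorem 3.1 to $A^k$ and $S^k$, so the error grows only linearly in $k$. Since $\sum_kk\lambda^k<\infty$, the two lemmas prove the first bound of Theorem 5.1. The bound (2) then follows from (1) and Lemma 4.1.

Lemma 5.1 also shows the value of the dictionary. Suppose $\eta=\delta=0$, so that $y_t=d_t$. A controller given an $(n,\epsilon)$-embedding can forecast with $CA^k\psi(y_t)$, whose error is at most $k\epsilon$. After clipping, its regret is at most $c(\lambda^{2W}+\epsilon^2)T$. By Theorem 5.2(i), withholding the embedding multiplies the $\epsilon^2T$ term by order $n$ when $n\epsilon^2\le1$.

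## 6. Conclusion

Time delays match the nuclear residual of any nonexpansive Koopman model up to a universal constant, provided the past window is long enough. The required window can be quadratic in the lifted dimension. For tracking with a stable linear input response, this determines the cost of not knowing the dictionary.

Some restrictions remain. The regret bound needs a stable input response, whereas Pai et al. (2026) allow stabilizable plants in the exact case. The window lower bound concerns linear predictors of one observable. We have not optimized $\lambda$, and the factor $\log^2T$ in the learning cost remains open.

## Appendix A. Proofs of Section 3

We use two published facts.

**(F1)** If a matrix function $\Gamma(\zeta)=\sum_j\Gamma_j\zeta^j$ is analytic near the closed unit disc and $\|S\|\le1$, then $\|\Gamma(S)V\|_F\le\max_{|\zeta|=1}\|\Gamma(\zeta)\|\,\|V\|_F$. This is the matrix form of von Neumann's inequality, and it follows from unitary dilation (Sz.-Nagy and Foias, 1970).

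**(F2)** For each $k\ge1$, there is $h\in\mathcal P_k$ with $h(1)=0$ and $\|h\|_\infty\le e^{2/k}$. This lemma is due to Halász. The optimal bound is $\sec^{k+1}(\pi/(2k+2))$ (Lachance et al., 1979), and taking real parts of the coefficients makes $h$ real.

### A.1 Proof of Theorem 3.1

We may assume $C\ne0$. By the singular value decomposition, $E=DV$ with $D\in\mathbb R^{n\times n}$ nonzero, $V\in\mathcal H^n$, and $\|D\|_F\|V\|_F=\|E\|_*$. Take $N$ from Lemma 3.1.

Let $\omega$ be analytic near the closed disc, with real coefficients, $\omega(0)=1$, and $|\omega N|\le\Lambda$ on the circle. Put
$$
F=\omega\Delta,\qquad\Gamma(\zeta)=\omega(\zeta)\,C\operatorname{adj}(I-\zeta A).
$$
Then $\Gamma(\zeta)(I-\zeta A)=F(\zeta)C$, so $F(S)CX=\Gamma(S)E=\Gamma(S)DV$. Lemma 3.1 and (F1) give
$$
F(0)=1,\qquad\|F\|_\infty\le e\Lambda,\qquad\|F(S)CX\|_F\le2e\Lambda\,\|C\|_F\|E\|_* .\tag{3}
$$

**Part (i).** Let $k=\lfloor m/n\rfloor\ge m/(2n)$, take $h$ from (F2), and set
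$$
\omega(\zeta)=\prod_{j=1}^n\frac{h(\alpha_j\zeta)}{1-\alpha_j\zeta}.\tag{4}
$$
Since $h(1)=0$, this is a polynomial of degree at most $n(k-1)$. It is real because the $\alpha_j$ are closed under conjugation. By the maximum principle, $|\omega N|\le e^{2n/k}\le e^{4n^2/m}$ on the circle. Hence $p=F$ lies in $\mathcal P_m$, and (3) proves the claim.

**Part (ii).** Let $\beta=e^{\tau/m}$, $\Lambda=\beta^n$ and $\omega(\zeta)=1/N(\zeta/\beta^2)$. For $|a|\le1$,
$$
\beta^2|1-a/\beta^2|^2-|1-a|^2=(\beta^2-1)(1-|a|^2/\beta^2)\ge0 .
$$
Thus $|\omega N|\le\Lambda$ on the circle, and (3) holds. The function $F$ is analytic for $|\zeta|<\beta^2$.

We claim that $|F|\le e\Lambda$ on the larger circle $|\zeta|=\beta$ as well. Put $N^\#(\zeta)=\prod_j(\zeta-\bar\alpha_j)$. On the unit circle, $|N^\#|=|N|$, so $|\Delta/N^\#|\le e$ there. The rational function $\Delta/N^\#$ therefore has no poles on $|\zeta|\ge1$, including at infinity. By the maximum principle, $|\Delta|\le e|N^\#|$ on that region. For $|\zeta|=\beta$ we have $|\zeta-\bar\alpha_j|=\beta|1-\alpha_j\zeta/\beta^2|$. Hence $|N^\#(\zeta)|=\Lambda|N(\zeta/\beta^2)|$, which proves the claim.

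We now truncate $F=\sum_jF_j\zeta^j$ by the method of Babenko (1958). Define
$$
\tilde p(\zeta)=\sum_{j=0}^m\big(1-\beta^{2(j-m-1)}\big)F_j\zeta^j .
$$
Let $\Pi(\phi)=\sum_{l\in\mathbb Z}\beta^{-|l|}e^{il\phi}$ be the Poisson kernel, which is positive and has mean one. Comparing coefficients gives
$$
(F-\tilde p)(e^{i\theta})=\beta^{-(m+1)}\int_0^{2\pi}F(\beta e^{i\phi})\,e^{i(m+1)(\theta-\phi)}\,\Pi(\theta-\phi)\,\frac{d\phi}{2\pi}.
$$
With $x=\beta^{-(m+1)}\le e^{-\tau}\le e^{-1}$, we get $\|F-\tilde p\|_\infty\le e\Lambda x$ and $\tilde p(0)=1-x^2$. Put $p=\tilde p/(1-x^2)\in\mathcal P_m$. Then $\|p\|_\infty\le e\Lambda/(1-x)\le5\Lambda$. By (3) and (F1),
$$
\|p(S)CX\|_F\le\frac{e\Lambda}{1-e^{-2}}\big(2\|C\|_F\|E\|_*+e^{-\tau}\|CX\|_F\big).
$$
Since $e/(1-e^{-2})<4$, the proof is complete. ∎

### A.2 Proof of Corollary 3.1

Use (4) with $D=I$ and $k=n$. Then $p=F\in\mathcal P_m$ has $\|p\|_\infty\le e^3$. The polynomial $\Gamma$ has degree at most $m-1$, and $\|\Gamma(\zeta)\|\le2e^3\sqrt{n_zn}$ on the circle.

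Write $x_t=\psi(z_t)$ and $x_{t+1}=Ax_t+Bu_t+w_t$, where $\|w_t\|\le\epsilon$. The identity $p_jC=\Gamma_j-\Gamma_{j-1}A$ gives, for $t>m$,
$$
\sum_{j=0}^mp_jz_{t-j}=\sum_{j=0}^{m-1}\Gamma_j\,(Bu_{t-j-1}+w_{t-j-1}).
$$
Set $B_j=\Gamma_{j-1}B$ and apply (F1) to the sequence $w$. ∎

### A.3 Proof of Theorem 3.2

**Upper bounds.** Extend the isometry $\mathcal K$ to a unitary operator on a larger space, and let $S$ be its inverse. Let $X$ list an orthonormal basis of $\mathcal V$. Orthogonal projection gives $\mathcal KX=AX+E'$ with $\|A\|\le1$ and $\|E'\|_*=\nu(\mathcal V)$. Thus $X-ASX=SE'$.

We have $\varphi=CX$ with $\|C\|_F=1$. For $p\in\mathcal P_m$,
$$
\|p(S)\varphi\|=\Big\|\sum_jp_j\mathcal K^{m-j}\varphi\Big\|\ge\sigma_m(\varphi).
$$
Theorem 3.1(i) gives the first statement as $m\to\infty$. It also gives the upper bound on $\Phi$ when $\ell=n$. When $\ell=\log(1/\epsilon)$, use Theorem 3.1(ii) with $\tau=\ell$.

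**Lower bound: the system.** Put
$$
k=2\lfloor\ell/10\rfloor,\qquad q=\lfloor n/k\rfloor,\qquad M=\lfloor m/q\rfloor,\qquad b=e^{-4}.
$$
Then $k$ is even, $\ell/10\le k\le\ell/5$, $q\ge n/(2k)$ and $M\ge k$. Define
$$
\theta_j=\big(j-\tfrac{k+1}2\big)\tfrac bM\quad(j\in[k]),\qquad
\mathcal I=\big[-\tfrac{bk}{2M},\tfrac{bk}{2M}\big].
$$
Let $\mu_0$ be uniform on the $qk\le n$ points $\zeta$ with $\zeta^q\in\{e^{i\theta_j}\}$. These points form nonreal conjugate pairs.

Rotate the torus of dimension $qk/2$ by one angle from each pair. The sines and cosines of its coordinates span an invariant space $\mathcal V_0$ of dimension $qk$. The normalized sum $\varphi_0$ of the cosines has spectral measure $\mu_0$.

Take the product of this rotation with the doubling map. With $\xi_0$ from Example 3.1 and $a=\epsilon/4$, put
$$
\varphi=\sqrt{1-a^2}\,\varphi_0+a\xi_0,\qquad
\mathcal V=\operatorname{span}\{\varphi\}\oplus(\mathcal V_0\cap\varphi_0^\perp).
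$$
The projections onto $\mathcal V$ and $\mathcal V_0$ satisfy $\|P-P_0\|_*=2a$. Since $\mathcal V_0$ is invariant,
$$
(I-P)\mathcal KP=(P_0-P)\mathcal KP+(I-P_0)\mathcal K(P-P_0).
$$
Hence $\nu(\mathcal V)\le4a=\epsilon$.

**Lower bound: the prediction error.** The spectral measure of $\varphi$ is $\mu=(1-a^2)\mu_0+a^2\,d\theta/2\pi$, and $\sigma_m(\varphi)^2=\min_{p\in\mathcal P_m}\int|p|^2d\mu$. The measure $\mu$ is invariant under rotation by $2\pi/q$. Averaging a minimizer over these rotations gives a minimizer of the form $g(\zeta^q)$ with $g\in\mathcal P_M$. Writing $\sigma_m(\varphi)=aZ$, we obtain
$$
1\le\|g\|_2\le Z,\qquad|g(e^{i\theta_j})|\le\sqrt{2k}\,aZ .
$$

Suppose first that $M\le k^2$. Interpolate $\theta\mapsto g(e^{i\theta})$ at the $k$ equally spaced points $\theta_j$. On $\mathcal I$, the absolute values of the Lagrange basis polynomials sum to at most $(2k)^{k-1}/(k-1)!\le(2e)^k$. The $k$th derivative is at most $M^k\sqrt{M+1}\,Z$ in modulus. The interpolation error on $\mathcal I$ is therefore at most
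$$
M^k\sqrt{M+1}\,Z\,\frac{(bk/M)^k}{k!}\le\sqrt{M+1}\,(be)^kZ .
$$
Now $a\le e^{-5k}$, and both $\sqrt{2k}$ and $\sqrt{M+1}$ are at most $e^k$. Consequently,
$$
|g(e^{i\theta})|\le\big((2e^{-3})^k+e^{-2k}\big)Z\le e^{-k}Z\qquad(\theta\in\mathcal I).
$$

Let $\gamma=bk/(2\pi M)$ be the normalized length of $\mathcal I$. Since $g(0)=1$, the mean of $\log|g|$ on the circle is nonnegative. Using concavity of the logarithm on the complement of $\mathcal I$,
$$
0\le\gamma(\log Z-k)+(1-\gamma)\log\frac Z{\sqrt{1-\gamma}}\le\log Z-\gamma k+\frac\gamma2 .
$$
Thus $\log Z\ge bk^2/(4\pi M)$.

If $M>k^2$, then $Z\ge1$ gives the same inequality with $1$ subtracted from its right side. Finally, $k^2/M\ge qk^2/m\ge n\ell/(20m)$. In both cases,
$$
\sigma_m(\varphi)\ge\frac\epsilon{4e}\exp\Big(\frac b{80\pi}\cdot\frac{n\ell}m\Big).\qquad∎
$$

## Appendix B. Proofs of the Regret Upper Bound

### B.1 Proof of Lemma 4.1

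For $k\le H$ we form a raw estimate $\tilde G_k$. Let $\hat G_k$ be its Frobenius projection onto the convex set $\{G:\|G\|\le\kappa\rho^k\}$. This does not increase the Frobenius error, and it also bounds the error by $c\rho^k$. For $k>H$, put $\hat G_k=0$, which contributes at most $c/T$ to $\delta$. We will use
$$
\sum_{k\ge1}\min\{\eta,\rho^k\}\le c\,\eta\log(e/\eta)\le c\sqrt\eta .\tag{5}
$$

**(i)** Run the zero input and each of the $n_u$ unit impulses at time $1$. Subtracting the first trajectory from the others gives every column of $G_k$ with error at most $\eta$. Now apply (5).

**(ii)** Put $\tilde G_k=T^{-1}\sum_{t=1}^Tz_{t+k}u_t^\top$, and set $u_t=0$ for $t\le0$. Up to an error of norm at most $c\eta$, the difference $\tilde G_k-G_k$ equals
$$
\frac1T\sum_{t=1}^Td_{t+k}u_t^\top+\sum_{j\ge1}G_j\,\frac1T\sum_{t=1}^T\big(u_{t+k-j}u_t^\top-\mathbf 1_{\{j=k\}}I\big).
$$
The free response is deterministic and the signs are independent. Hence, in each sum over $t$, the terms are bounded and orthogonal in $L^2$. The $L^2$ norm of $\tilde G_k-G_k$ is therefore at most $c(\eta+T^{-1/2})$. Minkowski's inequality and (5) give $(\mathbb E\delta^2)^{1/2}\le c(\sqrt\eta+HT^{-1/2})$. ∎

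### B.2 Proof of Lemma 5.1

Define $\mathbf G$ and $\mathbf K$ from $(G_k)$ in the same way as $\hat{\mathbf G}$ and $\hat{\mathbf K}$. Both $\|\mathbf G\|$ and $\|\hat{\mathbf G}\|$ are at most $\kappa/(1-\rho)$, and $\|\hat{\mathbf G}-\mathbf G\|\le\delta$. Since $R\succ0$, it follows that $\|\hat{\mathbf K}\|\le c$ and $\|\hat{\mathbf K}-\mathbf K\|\le c\delta$.

**Decay of the gain.** We use the conjugation argument of Combes and Thomas (1973). Conjugating $\hat{\mathbf G}$ or $\hat{\mathbf G}^\top$ by $\operatorname{diag}(e^{\gamma t})$ changes it in norm by at most $\kappa\sum_k\rho^k(e^{|\gamma|k}-1)$, which tends to zero with $\gamma$.

Choose $\gamma_0>0$ so that, for $\gamma=\pm\gamma_0$, the matrix $R+\hat{\mathbf G}^\top Q\hat{\mathbf G}$ changes by at most $\lambda_{\min}(R)/2$. The two conjugates of $\hat{\mathbf K}$ then have norm at most $c$. With $\lambda=e^{-\gamma_0}$, this gives
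$$
\|\hat K_{ts}\|\le c\,\lambda^{|t-s|}.\tag{6}
$$
All targets and forecasts are bounded, so $\|u_t\|\le c$. Clipping does not increase the distance to $d_t$. Assumption 2.1 therefore gives $\|y_t-d_t\|\le c(\eta+\delta)$.

**Comparison with the linear cost.** Define
$$
\bar J(\mathbf u)=\|\mathbf G\mathbf u+\mathbf d-\mathbf r\|_Q^2+\|\mathbf u\|_R^2 .
$$
Its minimizer is $\mathbf u^\circ=\mathbf K(\mathbf r-\mathbf d)$, and $\bar J(\mathbf u)-\bar J(\mathbf u^\circ)\le c\|\mathbf u-\mathbf u^\circ\|^2$. By Assumption 2.1, $|J_T^{1/2}-\bar J^{1/2}|\le c\eta\sqrt T$ for every input sequence.

The value of $\bar J$ is at most $cT$ both at $\mathbf u^\circ$ and at the algorithm's input $\mathbf u$. Hence $J_T(\mathbf u)\le\bar J(\mathbf u)+c\eta T$ and $\inf J_T\ge\bar J(\mathbf u^\circ)-c\eta T$. We conclude that
$$
\mathrm{Reg}_T\le c\,\|\mathbf u-\mathbf u^\circ\|^2+c\,\eta T .\tag{7}
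$$

**Control deviation.** With all time indices restricted to $[T]$,
$$
\begin{aligned}
u_t-u_t^\circ={}&\big[(\hat{\mathbf K}-\mathbf K)(\mathbf r-\mathbf d)\big]_t+\big[\hat{\mathbf K}(\mathbf d-\mathbf y)\big]_t\\
&+\sum_{k=1}^{W-1}\hat K_{t,t+k}\,(y_{t+k}-\hat y_{t+k|t})-\sum_{s\ge t+W}\hat K_{ts}\,(r_s-y_s).
\end{aligned}
$$
By (6) and the triangle inequality,
$$
\|\mathbf u-\mathbf u^\circ\|\le c\,(\delta+\eta+\lambda^W)\sqrt T+c\sum_{k=1}^{W-1}\lambda^k\mathcal E_k .
$$
Substitute this into (7) and use $\eta^2\le\eta$. ∎

### B.3 Proof of Lemma 5.2

Consider a stream $(a_s)$ in $[-1,1]$ of length at most $T$, with features $\phi_s\in[-1,1]^m$. The Vovk–Azoury–Warmuth prediction is
$$
\phi_s^\top\Big(I+\sum_{i\le s}\phi_i\phi_i^\top\Big)^{-1}\sum_{i<s}a_i\phi_i .
$$
Its total squared loss exceeds that of any fixed linear predictor $\vartheta$ by at most $\|\vartheta\|^2+m\log(1+T)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Clipping does not increase the loss. The squared loss on $[-1,1]$ is $1/8$-exp-concave, so exponential weights add at most $8$ times the logarithm of the number of experts (ibid., Section 3.3).

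Round $m$ up to a power of two, and discard lags beyond $T$. For every $m\ge1$ and $p\in\mathcal P_m$, the loss of $\mathsf F$ is then at most
$$
\sum_s\Big(\sum_jp_ja_{s-j}\Big)^2+\|p\|_2^2+c\,m\log T .\tag{8}
$$

Let $S$ be the unit delay on $\mathbb R^T$. Fix $(A,C,X)$ admissible in the definition of $\mathcal D_n$, and put $E=X-ASX$. Then
$$
X-A^kS^kX=\sum_{j=0}^{k-1}A^jS^jE,
$$
and this matrix has nuclear norm at most $k\|E\|_*$.

Apply Theorem 3.1(ii) to $A^k$ and $S^k$, with $\tau=\log T$ and $m=\lceil n\log T\rceil$. Since $\|CX\|_F\le\sqrt T$, we obtain $p\in\mathcal P_m$ with
$$
\|p\|_\infty\le5e,\qquad\|p(S^k)CX\|_F\le4e\,\big(2k\|C\|_F\|E\|_*+1\big).
$$
Let $Y=[y_1,\dots,y_T]$. By (F1) and Lemma 5.1,
$$
\|p(S^k)(Y-CX)\|_F\le c\,(\eta+\delta)\sqrt T .
$$

The $k$-step forecasts come from $kn_z$ scalar streams, one for each coordinate and each residue modulo $k$. Summing (8) over these streams gives
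$$
\mathcal E_k^2\le\|p(S^k)Y\|_F^2+c\,k\,n\log^2T .
$$
Combine the last three displays and take the infimum over $(A,C,X)$. ∎

## Appendix C. Proof of Theorem 5.2

**Part (i).** Take $r_t=0$, $z_1=(1/2,0)$, and
$$
\theta^+=\theta/2,\qquad\xi^+=u+g(\theta),
$$
where $g$ is smooth and $|g|\le a\le1/2$. Assumption 2.1 holds with $\eta=0$, $G_1=(0,1)^\top$, and $G_k=0$ for $k>1$. With $g_t=g(2^{-t})$, completing the square gives
$$
\mathrm{Reg}_T=u_T^2+2\sum_{t<T}(u_t+g_t/2)^2 .
$$
The controller first learns $g_t$ at time $t+1$. Each $g_t$ with $t<T$ that is drawn independently and uniformly from $\{\pm a\}$ therefore contributes at least $a^2/2$ in expectation. We use two distributions of this kind.

*First distribution.* Put $s=n-1$ and $a=\min\{1/2,\epsilon\sqrt s\}$, and draw $g_1,\dots,g_{T-1}$ at random. The expected regret is at least $(T-1)a^2/2$. To construct the embedding, let
$$
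\psi=(\theta,\psi_0,\dots,\psi_{s-1}),\qquad\psi_0=\xi,\qquad\psi_j=(1-j/s)\,g(2^{1-j}\theta)\quad(j\in[s]).
$$
In particular $\psi_s=0$. For $0\le j<s$,
$$
\psi_j^+=\psi_{j+1}+\mathbf 1_{\{j=0\}}\,u+g(2^{-j}\theta)/s .
$$
The state matrix is the direct sum of $1/2$ and a shift, so it is a contraction. The matrix $C$ selects two coordinates, and $\|\psi(z_1)\|\le\sqrt n$. The residual has norm at most $a/\sqrt s\le\epsilon$. Thus $\psi$ is an $(n,\epsilon)$-embedding.

*Second distribution.* Take $a=1/2$, draw $g_1,\dots,g_{n-2}$ at random, and let $g_t=0$ for $t>n-2$. The dictionary consisting of $\theta$, $\xi$ and $g(2^{1-j}\theta)$ for $j\in[n-2]$ is an exact embedding on the reachable states, with the same state matrix. The expected regret is at least $\min\{n-2,T-1\}/8$.

Under each distribution, some fixed $g$ does at least as badly as the average. The larger of the two bounds is at least half their sum, which proves (i).

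**Part (ii).** Take $z_1=0$, $r_t=1$ and $z^+=u+\eta\chi(u)$. Split $[\frac12-\frac\eta2,\frac12+\frac\eta2]$ into $2T$ equal intervals and choose one uniformly at random. Let $\chi$ be smooth with values in $[0,1]$, supported in the interior of that interval, and equal to one at its midpoint. The free response is zero, and Assumption 2.1 holds with $G_1=1$ and $G_k=0$ for $k>1$.

An input $u_t$ with $t<T$ contributes $u_t^2+(1-u_t-\eta\chi(u_t))^2$ to the cost. Outside the support of $\chi$, this is at least $1/2$. At the midpoint of the chosen interval, it is at most
$$
\tfrac12(1-\eta)^2+2\eta^2\le\tfrac12-\tfrac38\eta .
$$

Condition on the controller's randomness. When run with $\chi=0$, it meets the interiors of at most $T$ intervals. With probability at least $1/2$, it therefore never enters the support of $\chi$, and its regret is at least $3\eta(T-1)/8$. Regret is always nonnegative, so its expectation is at least $3\eta(T-1)/16$. Some fixed interval attains this bound. ∎
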